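\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Total Variation Minimization with Indicator Variables]{Upper and Lower Bounds for Total Variation Minimization with Indicator Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to infer a sparse Markov random field with quadratic losses, a total variation prior, indicator variables and bounds. On a graph with $n$ vertices and $m$ edges, the known reduction to submodular minimization calls for about $n^2$ convex solves, or roughly $n^2m$ time. We reduce the problem instead to polylogarithmically many minimum cost flow problems. For integer data bounded by $U$ and loss weights within a constant factor of each other, this gives a randomized algorithm that finds a globally $\varepsilon$-optimal solution in $(n^{4/3}m)^{1+o(1)}\log^{\bigO{1}}(U/\varepsilon)$ time. On sparse graphs the exponent of $n$ drops from $3$ to $7/3$. We also prove that, under the Strong Exponential Time Hypothesis, the exponent for the same class of problems is at least $2$.
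\end{abstract}

\section{Introduction}
Given a connected graph $\set G=([n],\set E)$ with $n\ge2$ vertices and $m$ edges, we study the problem
\begin{equation}\label{eq:intro}
\begin{aligned}
\min_{\bm x\in\R^n,\,\bm z\in\{0,1\}^n}\;&\sum_{i\in[n]}q_i(x_i-a_i)^2+\sum_{[i,j]\in\set E}c_{ij}|x_i-x_j|+\bm d^\top\bm z\\
\text{s.t. }\;&\ell_iz_i\le x_i\le u_iz_i\quad\forall i\in[n],
\end{aligned}
\end{equation}
where:
\begin{enumerate}
\item the weights satisfy $q_i>0$ and $c_{ij}\ge0$, and $\kappa$ denotes the ratio $\max_iq_i/\min_iq_i$;
\item the bounds $\bm\ell\le\bm u$ may be infinite, with $0\cdot(\pm\infty)=0$, and all finite data are integers of absolute value at most $U$.
\end{enumerate}
Without indicators and bounds, \eqref{eq:intro} is total variation denoising \cite{ROF}. The indicators express the belief that most of the signal takes a baseline value. Observations with equal noise variance give $\kappa=1$.

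Problem \eqref{eq:intro} is one of the main applications in the work of G\'omez and Han \cite{GH}. They prove that convex submodular minimization with indicators reduces to binary submodular minimization, and is therefore polynomially solvable. For total variation they note that a direct implementation takes $\bigO{n^8}$ time, and they anticipate much faster methods. Their parametric algorithm saves a factor of $n$ for smooth objectives. Other work on this family of problems has concentrated on quadratic couplings \cite{AG18,LAGK} and on graphs with special structure \cite{BFGK}.

The convex problem obtained by fixing $\bm z$ is by now well understood. It reduces to minimum cuts \cite{Hoc}, and so can be solved to high accuracy in almost linear time \cite{CKL}. Cutting plane methods for submodular minimization \cite{LSW,JLSW} use about $n^2$ such solves. Up to logarithmic factors this gives $(n^2m)^{1+o(1)}$ time for \eqref{eq:intro}, the best polynomial bound on general graphs that we know of. Alternatively, one can restrict $\bm x$ to a uniform grid and solve one large minimum cut problem \cite{Ish}. The discretization error is then of second order in the grid spacing (compare \cite{Bach18}, and see \cite{MLM} for refined liftings), but the size of the network is polynomial in $U$ and $1/\varepsilon$ rather than in their logarithms.

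Two questions follow. Can \eqref{eq:intro} be solved to high accuracy faster than by generic submodular minimization? Can it be solved in almost linear time, like its convex counterpart?

\subsection*{Contributions} We answer the first question positively for bounded $\kappa$, and the second negatively under a standard hypothesis.

\subsubsection*{1. A randomized algorithm finds a solution of \eqref{eq:intro} within $\varepsilon$ of the global optimum in $(\sqrt\kappa\,n^{4/3}m)^{1+o(1)}\log^{\bigO{1}}(U/\varepsilon)$ time}\ \\

The algorithm never evaluates the binary submodular function. It solves flow problems on grids that differ from vertex to vertex, and it learns from the flows where the grids should be fine. The starting point is an observation behind the parametric method of \cite{GH}: along a monotone path, the indicators change only $\bigO{n}$ times. We deduce that each variable has a short list of values, such that every nearly optimal grid point is close to the product of these lists. The lists can be found by flow computations, and their length does not grow polynomially with the accuracy. The result also holds for nonconvex piecewise quadratic losses with strictly convex pieces (Theorem~\ref{thm:upper}).

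\subsubsection*{2. Under the Strong Exponential Time Hypothesis, \eqref{eq:intro} requires $n^{2-o(1)}$ time, even if $\kappa=1$, $m=\bigO{n}$, $\varepsilon=1$ and $U$ is polynomial in $n$}\ \\

Thus the indicators cost a factor of essentially $n$ over the convex problem. The hard instances use the bounds $\bm\ell,\bm u$ and unequal edge weights (Theorem~\ref{thm:lower}). The same bound holds for absolute losses, for which it is tight.

\subsection*{Outline} In \S\ref{sec:prelim} we eliminate the indicators and recall the link with network flows. In \S\ref{sec:upper} we present and analyze the algorithm. In \S\ref{sec:lower} we prove the lower bound, and \S\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. To measure the size of networks we give vertex $i$ the weight $w_i=\deg(i)+\lceil m/n\rceil$. The total weight is $\omega=\sum_iw_i\le5m$.

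\subsection{Piecewise quadratic form}
We work with the more general problem
\begin{equation}\label{eq:pw}
F^*=\min_{\bm x\in\R^n}F(\bm x),\qquad F(\bm x)=\sum_{i\in[n]}H_i(x_i)+\sum_{[i,j]\in\set E}c_{ij}|x_i-x_j|.
\end{equation}
Each $H_i$ is given by a nonempty list of closed intervals $I_{i1},I_{i2},\dots$, called \emph{pieces}, with $\max I_{ik}\le\min I_{i,k+1}$. A piece may be a single point. Piece $I_{ik}$ carries a quadratic $h_{ik}$ with positive leading coefficient, and
\[H_i(t)=\min\{h_{ik}(t):t\in I_{ik}\},\]
with $H_i(t)=\infty$ if no piece contains $t$. The endpoints of all pieces are called \emph{breakpoints}. Breakpoints, coefficients and edge weights are integers of absolute value at most $U$. We let $P$ be the total number of pieces, and $\kappa$ the ratio of the largest to the smallest leading coefficient.

Problem \eqref{eq:intro} has this form with $P\le3n$ and a polynomially larger $U$. Indeed, projecting $\bm x$ onto $[-U,U]^n$ preserves feasibility and does not increase the objective, so the bounds may be taken finite. Use the piece $\{0\}$ with the quadratic $q_i(t-a_i)^2$. Use also $[\ell_i,u_i]$, cut in two at $0$ if $\ell_i<0<u_i$, with the quadratic $q_i(t-a_i)^2+d_i$.

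In the analysis we normalize \eqref{eq:pw} as follows. We translate all variables so that the breakpoints lie in $[0,R]$, where $R$ is the power of two with $2U\le R<4U$. We then divide $F$ by the smallest leading coefficient, so that \emph{all leading coefficients lie in $[1,\kappa]$}. This shrinks the target accuracy by a factor of at most $U$. We fix an optimal solution $\bm x^*$ throughout.

\subsection{Monotone distributions and network flows}
Suppose that each vertex $i$ has a finite nonempty set $L_i$ of \emph{labels}, on which $H_i$ is finite. We describe a probability distribution on $L_i$ by its survival function $s_i(t)=\Pr(x_i\ge t)$. Given $\bm s=(s_1,\dots,s_n)$, let $\theta$ be uniform on $(0,1]$ and define
\[x_i(\theta)=\max\{t\in L_i:s_i(t)\ge\theta\},\qquad\Phi(\bm s)=\E\,F(\bm x(\theta)).\]
The vector $\bm x(\theta)$ is nonincreasing in $\theta$, and $x_i(\theta)\ge t$ if and only if $\theta\le s_i(t)$. The function $\Phi$ is the usual convex extension of a submodular function \cite{Ish,Bach19}. For an interval $J=[b,b')$, we write $p_{iJ}(\bm s)=s_i(b)-s_i(b')$ for the probability that $x_i(\theta)\in J$.

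Our only optimization subroutine solves
\begin{equation}\label{eq:flow}
\min_{\bm s}\;\Phi(\bm s)+\sum_{(i,J)\in\set S}\bigl(\tau_i-r^2p_{iJ}(\bm s)\bigr)_+ .
\end{equation}
Here $r,\tau_i>0$, and $\set S$ is a set of pairs $(i,J)$. The intervals paired with $i$ are disjoint, and each contains a label of $i$.

\begin{lemma}\label{lem:flow}
The function $\Phi$ is convex, and \eqref{eq:flow} is the dual of a minimum cost circulation problem with $\bigO{\sum_iw_i|L_i|}$ arcs. If $\set S=\emptyset$ and $\bm s$ is optimal, then $\bm x(1)$ minimizes $F$ over $\prod_iL_i$.
\end{lemma}
\begin{proof}
Take as variables the values of $s_i$ at the labels. They are subject only to difference constraints, which say that they decrease from $1$ and stay nonnegative. The term $\E H_i(x_i(\theta))$ is linear in them. Moreover,
\[\E|x_i(\theta)-x_j(\theta)|=\int|s_i(t)-s_j(t)|\,dt\]
is a nonnegative combination of at most $|L_i|+|L_j|$ absolute differences. After adding a variable fixed at zero, every term of \eqref{eq:flow} is thus a convex piecewise linear function, with at most two pieces, of a difference of two variables. Such a problem is the dual of a circulation problem with $\bigO{1}$ arcs per term and constraint \cite{AHO}.

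For the last claim, $\Phi(\bm s)$ is an average of values of $F$ on $\prod_iL_i$, and point masses are feasible. So every vector that $\bm x(\theta)$ takes with positive probability is a minimizer, and $\bm x(1)$ is such a vector.
\end{proof}

We use the following result. With high probability, a minimum cost circulation in a network with $M$ arcs and $B$-bit integer data can be found in $M^{1+o(1)}B^{\bigO{1}}$ time \cite{CKL}. An optimal dual solution is obtained within the same bound by computing shortest paths in the residual network \cite{BNW}.

\section{Reduction to minimum cost flows}\label{sec:upper}
In this section we prove the following theorem.

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1$. For some $\Lambda=\bigO{\log(nU/\varepsilon)}$, a point $\bm x$ with $F(\bm x)\le F^*+\varepsilon$ in \eqref{eq:pw} can be computed from optimal dual solutions of $\bigO{\Lambda^3}$ minimum cost circulation problems. Each has $\bigO{\sqrt\kappa\,n^{1/3}Pm\Lambda^3}$ arcs and $\bigO{\Lambda}$-bit data. Consequently, such a point can be found with high probability in time
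\[\bigl(\sqrt\kappa\,n^{1/3}Pm\bigr)^{1+o(1)}\Lambda^{\bigO{1}}.\]
For problem \eqref{eq:intro} one has $P\le3n$.
\end{theorem}

From now on $F$ is normalized and $\varepsilon$ is the normalized accuracy. Let $\delta_*$ be the largest power of two with $n\delta_*^2\le\varepsilon$, and set
\[\Lambda=\lceil\log_2(16\,\omega R/\delta_*)\rceil,\qquad K=16\Lambda\lceil\sqrt\kappa\,\rceil,\qquad\sigma=\lceil n^{1/3}\rceil.\]

\begin{definition}[Anchors]
Nonempty finite sets $A_1,\dots,A_n\subseteq[0,R]$ are \emph{$\delta$-anchors} if
\[\sum_iw_i|A_i|\le33\Lambda P\omega\qquad\text{and}\qquad\sum_i\dist(x_i^*,A_i)^2\le n\delta^2.\]
\end{definition}

The sets $A_i=\{0\}$ are $R$-anchors. One phase of the algorithm turns $\delta$-anchors into labels, and then turns these labels into $(\delta/2)$-anchors. Below, $\delta\in[\delta_*,R]$ is a power of two, and
\[\gamma=\frac{n\delta^2}{128\Lambda^2}.\]

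\subsection{From anchors to labels}
It is natural to give vertex $i$ a grid that is fine near $A_i$ and coarse elsewhere. This alone is not enough. If $x_i^*=x_j^*$ and the two values are rounded to different grids, the total variation incurs an error of first order. To avoid this, all values in a cell must be rounded together, so a single vertex with a coarse grid can force large errors on many others. We therefore also share with every vertex those grid points that many vertices need.

A \emph{window} is a closed interval obtained from $[0,R]$ by repeated bisection. For $\rho\ge1$, a window $I$ of length $|I|$ is \emph{$\rho$-close} to vertex $i$ if
\[\rho\,|I|>\max\{\delta,\dist(I,A_i)\}.\]
A window $I$ is \emph{split for $i$} if at least one of the following holds:
\begin{enumerate}
\item[(a)] the interior of $I$ contains a breakpoint of some vertex;
\item[(b)] $I$ is $K\sigma$-close to $i$;
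\item[(c)] $I$ is $K$-close to at least $\sigma^2$ vertices.
\end{enumerate}
Let $L_i$ consist of $0$, $R$ and the midpoints of the windows split for $i$, omitting the points where $H_i=\infty$.

\begin{proposition}\label{prop:labels}
If the sets $A_i$ are $\delta$-anchors, then $\sum_iw_i|L_i|=\bigO{K\sigma\Lambda^2Pm}$, and some $\bm y\in\prod_iL_i$ satisfies
\begin{equation}\label{eq:y}
F(\bm y)-F^*+\|\bm y-\bm x^*\|^2\le\gamma.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Size.} At most $2P$ windows of each length satisfy (a), and their lengths are at least $2$. So there are $\bigO{P\Lambda}$ of them. For $\rho\le K\sigma$, the windows that are $\rho$-close to $i$ have $\bigO{\Lambda}$ different lengths, and there are $\bigO{\rho|A_i|}$ of each length. Hence $\bigO{K\sigma\Lambda|A_i|}$ windows satisfy (b). Since $w_j\ge m/n$, we have $\sum_j|A_j|=\bigO{\Lambda Pn}$. By double counting, the number of windows satisfying (c) is
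\[\bigO{K\Lambda^2Pn/\sigma^2}=\bigO{K\Lambda^2P\sigma}.\]
Multiplying by $w_i$ and summing over $i$ gives the size bound.

\emph{Rounding.} Call $j$ a \emph{witness} for window $I$ if $x_j^*$ lies in the interior of $I$ and $I$ is not split for $j$. Let $\set Q$ be the family of inclusion-maximal windows having a witness. Their interiors are disjoint. For each $I\in\set Q$, draw a uniform point $\xi_I\in I$. Define $\varphi:\R\to\R$ to send an interior point $t$ of $I$ to the left endpoint of $I$ if $t\le\xi_I$, and to the right endpoint otherwise. All other points are fixed. Put $y_i=\varphi(x_i^*)$.

We check that $y_i\in L_i$. Suppose first that $x_i^*$ is interior to some $I\in\set Q$. By maximality, every window strictly containing $I$ is split for $i$. Each endpoint of $I$ is $0$, $R$ or the midpoint of such a window. Since $I$ fails (a), it lies within a single piece of $H_i$. Both endpoints are therefore labels of $i$. In the remaining case $y_i=x_i^*$, and every window with $x_i^*$ in its interior is split for $i$. Only finitely many windows are split. So $x_i^*$ is $0$, $R$ or the midpoint of the smallest such window, and again it is a label.

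The map $\varphi$ is nondecreasing and $\E\varphi(t)=t$. Hence $\E|y_i-y_j|=|x_i^*-x_j^*|$ for all $i,j$. If $x_i^*$ is interior to $I\in\set Q$, then $H_i$ equals a single quadratic inside $I$ and is at most that quadratic at the endpoints. Therefore
\begin{equation}\label{eq:second}
\E F(\bm y)-F^*\le\kappa\,\E\|\bm y-\bm x^*\|^2.
\end{equation}

\emph{Error.} Let $D_i=\max\{\delta,\dist(x_i^*,A_i)\}$, so that $\sum_iD_i^2\le2n\delta^2$. If $x_i^*\in I$ and $I$ is not $\rho$-close to $i$, then $|I|\le D_i/\rho$. Fix $I\in\set Q$ with witness $j$, and let $V_I$ be the set of vertices $i$ with $x_i^*$ interior to $I$. As (b) fails for $j$, we have $|I|\le D_j/(K\sigma)$. As (c) fails, all but fewer than $\sigma^2$ vertices $i\in V_I$ satisfy $|I|\le D_i/K$. Thus
\[|V_I|\,|I|^2\le\sigma^2\frac{D_j^2}{K^2\sigma^2}+\sum_{i\in V_I}\frac{D_i^2}{K^2}\le\frac2{K^2}\sum_{i\in V_I}D_i^2.\]
The sets $V_I$ are disjoint, and $y_i$ has variance at most $|I|^2/4$ for $i\in V_I$. Hence $\E\|\bm y-\bm x^*\|^2\le n\delta^2/K^2$. By \eqref{eq:second}, the left side of \eqref{eq:y} has expectation at most $2\kappa n\delta^2/K^2\le\gamma$.
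\end{proof}

\subsection{From labels to anchors}
We do not know the point $\bm y$ of Proposition~\ref{prop:labels}, and a minimizer over the labels may be far from it. We must therefore locate all nearly optimal label vectors at once. The next lemma shows that a nearly optimal monotone distribution is concentrated near few values.

\begin{lemma}\label{lem:chain}
For every $\bm s$ there are sets $B_i\subset\R$ with $|B_i|\le P$ such that
\[\E\sum_i\dist(x_i(\theta),B_i)^2\le\Phi(\bm s)-F^*.\]
\end{lemma}
\begin{proof}
Let $k_i(\theta)$ be the index of the first piece that attains $H_i(x_i(\theta))$. The pieces are ordered, so $\bm k(\theta)$ is nonincreasing and takes at most $P$ values. For each value $\bm k$, define
\[F_{\bm k}(\bm x)=\sum_ih_{ik_i}(x_i)+\sum_{[i,j]\in\set E}c_{ij}|x_i-x_j|\]
on the box $\prod_iI_{ik_i}$, and let $\bm x^{\bm k}$ be its minimizer there. Since $F_{\bm k}-\|\cdot\|^2$ is convex, every $\bm x$ in the box satisfies
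\[F_{\bm k}(\bm x)\ge F_{\bm k}(\bm x^{\bm k})+\|\bm x-\bm x^{\bm k}\|^2\ge F^*+\|\bm x-\bm x^{\bm k}\|^2.\]
Let $B_i$ collect the $i$-th coordinates of the points $\bm x^{\bm k}$. The claim follows by taking expectations, because $F(\bm x(\theta))=F_{\bm k(\theta)}(\bm x(\theta))$.
\end{proof}

The sets $B_i$ are used only in the analysis. The algorithm asks a distribution to put a little mass in each of many intervals. By Lemma~\ref{lem:chain}, most of these requests must be refused. We show that $\bm y$ rarely uses a refused interval.

Fix $r>0$. Let $\set S$ be a set of pairs $(i,J)$, where $J=[kr,(k+1)r)$ for an integer $k$ and $J\cap L_i\ne\emptyset$. Write $w(\set S)=\sum_{(i,J)\in\set S}w_i$. A \emph{pruning step} finds an optimal solution $\bm s$ of \eqref{eq:flow} with
\[\tau_i=\gamma w_i/w(\set S),\]
and deletes from $\set S$ every pair with $r^2p_{iJ}(\bm s)<\tau_i$. The step resembles safe screening \cite{AG20}, except that it may delete intervals used by good solutions.

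\begin{lemma}\label{lem:prune}
Suppose that $\bm y\in\prod_iL_i$ satisfies $F(\bm y)\le F^*+\gamma$, and that $w(\set S)>32P\omega$. Then a pruning step
\begin{enumerate}
\item deletes at most $2\gamma/r^2$ pairs $(i,J)$ with $y_i\in J$;
\item reduces $w(\set S)$ by at least one half.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ be the value of $w(\set S)$ before the step, and let $\bm s^y$ be the point mass at $\bm y$. Note that $\sum_{(i,J)\in\set S}\tau_i=\gamma$.

(1) Replace $\bm s$ by $(1-\eta)\bm s+\eta\bm s^y$ for a small $\eta>0$. By convexity, $\Phi$ increases by at most $\eta(F(\bm y)-\Phi(\bm s))\le\eta\gamma$. The probability $p_{iJ}$ changes by $\eta(\mathbf 1[y_i\in J]-p_{iJ})$. For small enough $\eta$, the penalty of a pair therefore
\begin{itemize}
\item stays zero if $r^2p_{iJ}>\tau_i$;
\item increases by at most $\eta\tau_i$ if $r^2p_{iJ}=\tau_i$;
\item increases by at most $\eta(\tau_i-r^2\mathbf 1[y_i\in J])$ if the pair is deleted.
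\end{itemize}
If $\nu$ deleted pairs have $y_i\in J$, the objective of \eqref{eq:flow} increases by at most $\eta(2\gamma-r^2\nu)$. By optimality of $\bm s$, this quantity is nonnegative.

(2) Comparing $\bm s$ with $\bm s^y$ in \eqref{eq:flow} gives $\Phi(\bm s)\le F(\bm y)+\gamma\le F^*+2\gamma$. Take the sets $B_i$ of Lemma~\ref{lem:chain}, and call $(i,J)$ \emph{far} if $\dist(J,B_i)\ge3r$. The pairs that are not far have total weight at most $8P\omega$. The far pairs satisfy $\sum9r^2p_{iJ}\le2\gamma$. Every surviving pair has $r^2p_{iJ}\ge\gamma w_i/N$, so the far survivors have weight at most $2N/9$. Finally, $8P\omega+2N/9<N/2$.
\end{proof}

We prune separately at each scale $r=\delta/8,\delta/4,\dots,R$. At scale $r$, start with the set $\set S_r$ of all pairs whose interval contains a label, and apply pruning steps while $w(\set S_r)>32P\omega$. Let $A_i'$ consist of $0$ and the left endpoints of the intervals that remain paired with $i$, over all scales.

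\begin{proposition}\label{prop:anchors}
If some $\bm y\in\prod_iL_i$ satisfies \eqref{eq:y}, then at most $\Lambda^2$ pruning steps are made, and the sets $A_i'$ are $(\delta/2)$-anchors.
\end{proposition}
\begin{proof}
There are $\log_2(16R/\delta)\le\Lambda$ scales. Initially $w(\set S_r)\le\omega(8R/\delta+1)\le2^\Lambda$, so each scale takes at most $\Lambda$ steps by Lemma~\ref{lem:prune}(2). At the end,
\[\sum_iw_i|A_i'|\le\omega+32\Lambda P\omega\le33\Lambda P\omega.\]

Let $e_i=\dist(y_i,A_i')\le R$. If $e_i\ge\delta/8$, there is a scale with $r\le e_i<2r$. The interval of length $r$ containing $y_i$ was then deleted for $i$, since otherwise $e_i<r$. By Lemma~\ref{lem:prune}(1), this happens for at most $2\Lambda\gamma/r^2$ vertices at scale $r$. Hence
\[\sum_ie_i^2\le\frac{n\delta^2}{64}+\sum_r4r^2\cdot\frac{2\Lambda\gamma}{r^2}\le\frac{n\delta^2}{64}+8\Lambda^2\gamma=\frac{5n\delta^2}{64}.\]
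Since $\|\bm y-\bm x^*\|\le\sqrt\gamma$, the triangle inequality gives
\[\Bigl(\sum_i\dist(x_i^*,A_i')^2\Bigr)^{1/2}\le\Bigl(\frac{\sqrt5}8+\frac1{\sqrt{128}}\Bigr)\sqrt n\,\delta<\sqrt n\,\frac\delta2.\qedhere\]
\end{proof}

\subsection{The algorithm}
Algorithm~\ref{alg:main} alternates the two constructions.

\begin{algorithm}[h]
\caption{Global minimization of \eqref{eq:pw}}\label{alg:main}
\begin{algorithmic}[1]
\State $\delta\gets R$, and $A_i\gets\{0\}$ for all $i$
\Loop
\State Build the labels $L_i$ from the anchors by rules (a)--(c)
\If{$\delta=\delta_*$}
\State Solve \eqref{eq:flow} with $\set S=\emptyset$ and \Return $\bm x(1)$
\EndIf
\State Prune at the scales $r=\delta/8,\delta/4,\dots,R$ to obtain the sets $A_i'$
\State $\delta\gets\delta/2$, and $A_i\gets A_i'$ for all $i$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Propositions~\ref{prop:labels} and~\ref{prop:anchors}, every phase starts with $\delta$-anchors. In the last phase, Proposition~\ref{prop:labels} and Lemma~\ref{lem:flow} show that the output has value at most $F^*+\gamma\le F^*+\varepsilon$.

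There are at most $\Lambda$ phases, and each solves at most $\Lambda^2$ instances of \eqref{eq:flow}. Each instance has $\bigO{K\sigma\Lambda^2Pm}$ arcs, which is the stated size. The labels are dyadic rationals with $\bigO{\Lambda}$ bits. The only other denominators in an instance come from the normalization, $\gamma$, $r$ and $w(\set S)$. Its data can therefore be scaled to $\bigO{\Lambda}$-bit integers. The windows are enumerated as in the proof of Proposition~\ref{prop:labels}, and condition (c) is tested by sorting. So the networks are built in time linear in the size bound, up to a factor $\Lambda^{\bigO{1}}$.
\end{proof}

\begin{remark}
If every nonoptimal choice of $\bm z$ in \eqref{eq:intro} is worse than the optimum by more than $\varepsilon$, the pieces that attain the values $H_i(x_i)$ at the output give an optimal $\bm z$.
\end{remark}

\section{A quadratic lower bound}\label{sec:lower}
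The Strong Exponential Time Hypothesis (SETH) states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no randomized $\bigO{2^{(1-\eta)\nu}}$-time algorithm. In the \emph{orthogonal vectors} problem we are given $\bm\alpha^1,\dots,\bm\alpha^N$ and $\bm\beta^1,\dots,\bm\beta^N$ in $\{0,1\}^D$, and must decide whether some $\bm\alpha^k$ is orthogonal to some $\bm\beta^t$. Under SETH, for every $\eta>0$ there is a constant $C$ such that this problem with $D=\lceil C\log N\rceil$ has no $\bigO{N^{2-\eta}}$-time algorithm \cite{Wil}.

\begin{theorem}\label{thm:lower}
Assume SETH, and let $\eta>0$. No $\bigO{n^{2-\eta}}$-time algorithm computes the optimal value of \eqref{eq:intro} within additive error $1$. This holds even for instances with $m=\bigO{n}$, all $q_i=1$, $\bm d\ge\bm0$, finite bounds and $U=n^{\bigO{1}}$.
\end{theorem}

In the reduction, the indicators choose $\bm\alpha^k$, and the $t$-th level set of $\bm x$ tests it against $\bm\beta^t$. Level sets are nested, so only monotone computations are available. We therefore encode the vectors in unary and add them with merging networks. We may assume that $D\ge2$ and that no $\bm\alpha^k$ is zero.

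\subsection{The construction}
For $h\in[D]$ and $k,t\in[N]$, put
\[f_h(k)=k+\alpha^k_h,\qquad g_h(t)=N-t+\beta^t_h.\]
Then $f_h$ is nondecreasing, $g_h$ is nonincreasing, and
\begin{equation}\label{eq:max}
\max_h\{f_h(k)+g_h(t)\}=N+k-t+2-\mathbf 1[\bm\alpha^k\perp\bm\beta^t].
\end{equation}
Let $M=2^b$ be the least power of two with $M\ge2N+2$. The graph has four kinds of vertices, all with values in $[0,N]$. Parallel edges are merged by adding their weights.

\emph{Constants.} For $t=0,\dots,N$, vertex $C_t$ has value $t$.

\emph{Selectors.} Vertices $S_2,\dots,S_N$ have values in $\{0,N\}$. We also write $S_1=C_N$ and $S_{N+1}=C_0$. In \emph{state} $k\in[N]$, vertex $S_j$ has value $N$ exactly when $j\le k$.

\emph{Gates.} For each $h$ we build a copy of Batcher's bitonic merging network \cite{Bat}, with positions $0,\dots,M-1$ and layers $0,\dots,b$. Layer $0$ consists of existing vertices. For $v\in[M/2]$:
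\begin{itemize}
\item position $M/2-v$ holds $S_j$, where $j$ is least with $f_h(j)\ge v$, or $j=N+1$ if there is none;
\item position $M/2-1+v$ holds $C_t$, where $t$ is greatest with $g_h(t)\ge v$, or $t=0$ if there is none.
\end{itemize}
For layer $\lambda\in[b]$, divide the positions into consecutive blocks of length $2^{b-\lambda+1}$. Pair each position $p$ in the first half of a block with $p'=p+2^{b-\lambda}$. Create a new vertex at each of $p$ and $p'$, and join both to the two vertices of layer $\lambda-1$ at these positions. Also join the new vertex at $p$ to $C_N$, and the one at $p'$ to $C_0$. These six edges form a \emph{comparator}, and each has weight $W_\lambda=3^{b-\lambda+1}$.

\emph{Outputs.} For each position $p$, vertex $O_p$ is joined with weight $1$ to the last-layer vertex at $p$ in each of the $D$ networks, and with weight $D-1$ to $C_N$.

Let $\nu_k$ be the number of indices $t$ with $\bm\alpha^k\perp\bm\beta^t$.

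\begin{lemma}\label{lem:circuit}
In state $k$, the minimum total variation over the values of the gates and outputs is $T_k-\nu_k$. The integers $T_1,\dots,T_N$ can be computed together in $DN\log^{\bigO{1}}(DN)$ time.
\end{lemma}
\begin{proof}
The total variation is the integral, over $\tau\in[0,N)$, of the weight of the cut $\{i:x_i>\tau\}$. Fix $\tau\in[t-1,t)$, and regard membership in this set as a bit. The bits of constants and selectors are determined by $k$ and $t$. In layer $0$ of network $h$, the ones form an interval of length $\mu_h=f_h(k)+g_h(t)<M$. We compute the minimum cut given these bits.

In a minimum cut, each gate equals the majority of the three bits it is joined to within its own comparator. Otherwise, flipping a gate in layer $\lambda$ would save at least $W_\lambda$ on these edges, while its other edges have total weight at most $2W_\lambda/3$. So a comparator places the maximum of its inputs at $p$ and the minimum at $p'$. Its edges contribute $W_\lambda$ if the inputs agree, and $2W_\lambda$ if they differ.

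Consider a block of length $2l$ whose ones form a cyclic interval of length $\mu$. Exactly $\min\{\mu,2l-\mu\}$ of its comparators have different inputs. Afterwards its two halves hold cyclic intervals of $\min\{\mu,l\}$ and $(\mu-l)_+$ ones. By induction, the input of each layer consists of blocks of ones, then at most one mixed block, then blocks of zeros. Hence layer $\lambda$ has $\dist(\mu_h,2^{b-\lambda+1}\Z)$ comparators with different inputs, and the last layer has its ones in the first $\mu_h$ positions.

If $j$ of the gates adjacent to $O_p$ equal one, the edges at $O_p$ contribute
\[\min\{D-j,\;D-1+j\}=D-1-j+\mathbf 1[j\ge1],\]
attained by giving $O_p$ the bit $\mathbf 1[j\ge1]$. Summing all contributions, the minimum cut has weight
\[T_0+\sum_h\psi(\mu_h)+\max_h\mu_h,\]
where
\[T_0=M(D-1)+\frac{DM}2\sum_{\lambda=1}^bW_\lambda,\qquad\psi(\mu)=\sum_{\lambda=1}^bW_\lambda\dist(\mu,2^{b-\lambda+1}\Z)-\mu.\]

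The optimal bits are monotone functions of the input bits. So these minimum cuts are nested in $t$, and they are the level sets of a single vector. By \eqref{eq:max}, the minimum total variation is $T_k-\nu_k$ with
\[T_k=\sum_{t=1}^N\Bigl(T_0+N+k-t+2+\sum_h\psi\bigl(f_h(k)+g_h(t)\bigr)\Bigr).\]
For each $h$, one integer convolution of length $\bigO{N}$, between $\psi$ and the histogram of $g_h$, gives $\sum_t\psi(v+g_h(t))$ for all $v\in[N+1]$.
\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Charge $e_j=T_{j-1}-T_j$ when $S_j$ has value $N$, for $j=2,\dots,N$. Add the path $S_1,S_2,\dots,S_{N+1}$, with edge weights $\Omega=T_1+\sum_j|e_j|+1$. In state $k$, the least possible sum of total variation and charges is $\Omega N+T_1-\nu_k$, by Lemma~\ref{lem:circuit}. Any other assignment of the selectors changes value at least three times along the path, and costs more than $\Omega N+T_1$. The minimum is therefore $\Omega N+T_1-\max_k\nu_k$.

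It remains to put this in the form \eqref{eq:intro} with $q_i=1$. Multiply all edge weights by $Z=nN^2+3$, calling the results $c_{ij}$. Set $A=N\sum c_{ij}+Z\sum_j|e_j|+N$. Choose the remaining data as follows.
\begin{itemize}
\item Gates and outputs have $a_i=d_i=\ell_i=0$ and $u_i=N$. Their losses add up to a number in $[0,nN^2]$.
\item Selector $S_j$ has $\ell_i=u_i=N$, $a_i=A$ and $d_i=Ze_j+2AN-N^2\ge0$. It contributes $A^2$ at value $0$, and $A^2+Ze_j$ at value $N$.
\item Constant $C_t$ has $\ell_i=u_i=t$, $a_i=A$ and $d_i=0$. For $t\ge1$, moving it from $0$ to $t$ lowers its loss by at least $A$. This exceeds any change in total variation, so it has value $t$ at every optimum.
\end{itemize}
Hence there is a number $\Theta$, computed along with the instance, such that the optimal value is at least $\Theta$ if there is no orthogonal pair, and at most $\Theta-Z+nN^2=\Theta-3$ otherwise.

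The graph has $n=\bigO{DN\log N}$ vertices and $\bigO{n}$ edges, and all data are polynomially bounded. For $D=\bigO{\log N}$ it is built in $N^{1+o(1)}$ time. An $\bigO{n^{2-\eta}}$-time algorithm with $\eta<1$ would then solve orthogonal vectors in $\bigO{N^{2-\eta/2}}$ time for every constant $C$.
\end{proof}

\begin{remark}
The $N$ states correspond to nested indicator vectors, and their optimal values already reveal the answer. So under SETH, evaluating the value function of \eqref{eq:intro} along one chain, which is the task of computing an extreme base, takes $n^{2-o(1)}$ time on sparse graphs. A single evaluation takes almost linear time. This contrasts with the quadratic and conic quadratic cases in \cite{GH}, where an extreme base is obtained within the bound given for one evaluation.
\end{remark}

\begin{corollary}
Replace the losses in \eqref{eq:intro} by $q_i|x_i-a_i|$, and let $m=\bigO{n}$ and $U=n^{\bigO{1}}$. This problem can be solved in $n^{2+o(1)}$ time. Under SETH it cannot be solved in $\bigO{n^{2-\eta}}$ time for any $\eta>0$.
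\end{corollary}
\begin{proof}
The upper bound is a direct use of the construction in \cite{Ish}. Let $L$ consist of $0$, the numbers $a_i$ and the finite bounds. Fix an optimal $\bm z$ and an optimal $\bm x\in[\min L,\max L]^n$. Round $\bm x$ between consecutive points of $L$, as in Proposition~\ref{prop:labels}. The expected objective does not change, because the losses are linear between these points. So $\bigO{n}$ common labels suffice, and the network of Lemma~\ref{lem:flow} has $\bigO{nm}$ arcs.

For the lower bound, keep the construction above with two changes. Give $C_t$ the loss $A|x_i-t|$. Give $S_j$ the loss $A|x_i-N|$ and the fixed cost $AN+Ze_j$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For sparse graphs and comparable loss weights, total variation minimization with indicators can be solved to high accuracy in $n^{7/3+o(1)}$ time, up to logarithmic factors in the data and the accuracy. Under SETH it requires $n^{2-o(1)}$ time. We have not closed the gap between the two exponents. The extra factor $n^{1/3}$ enters only in Proposition~\ref{prop:labels}, so a sparser way of building labels from anchors would lower it directly. The algorithm depends polynomially on $\kappa$. It does not cover trimmed quadratic losses, whose constant pieces invalidate Lemma~\ref{lem:chain}, and we have not tested it computationally.

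\end{document}
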